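\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\di}{\mathrm{d}}

\title{A sharp representation theorem for almost conditionally identically distributed random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

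\begin{document}
\maketitle

\begin{abstract}
$\xi$-Almost conditionally identically distributed ($\xi$-a.c.i.d.) sequences were introduced to free Bayesian predictive inference from the martingale, or c.i.d., condition. We determine how far their laws can be from c.i.d.\ laws. For an arbitrary sequence on a Polish space, a backward recursion gives the least mass of a c.i.d.\ measure that majorizes its law. The logarithm of this mass is the minimax regret of c.i.d.\ rules against the given predictive rule. For deterministic $\xi$ and an infinite state space, we compute its exact worst case over $\xi$-a.c.i.d.\ sequences at every horizon. If $\sum_n n\xi_n<\infty$, every such sequence is a c.i.d.\ sequence conditioned on an event. Otherwise, some of them are singular with respect to all c.i.d.\ laws. A refinement with a summable multiplicative error reaches standard examples at the critical rate $\xi_n\asymp n^{-2}$. Under this criterion, and in the absence of ties, a single c.i.d.\ rule asymptotically reproduces the posterior in total variation, on any data whose one-step likelihood ratios are tight. For random parameters, the criterion gives absolute continuity with respect to a c.i.d.\ law. We characterize the latter property for independent sequences, and for finite-valued sequences whose predictive probabilities are eventually bounded away from zero.
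\end{abstract}

\section{Introduction}

Let $X=(X_n)_{n\geq1}$ take values in a Polish space $(E,\cE)$, and let $P_n$ be the conditional distribution of $X_{n+1}$ given $\cG_n=\sigma(X_1,\dots,X_n)$. The sequence is conditionally identically distributed (c.i.d.) if $(P_n)_{n\geq0}$ is a measure-valued martingale \cite{kal88,bpr04}. It is $\xi$-almost c.i.d.\ ($\xi$-a.c.i.d.) if the martingale identity fails by at most $\xi_n$ in total variation at step $n$ \cite{bc25,bc26}.

In Bayesian predictive inference, one specifies the rule $(P_n)_{n\ge0}$ and obtains a posterior from the conditional law of the unobserved future \cite{fhw23,fp25}. The martingale condition is the usual coherence requirement. It excludes kernel estimators \cite{west91,bc25} and the usual plug-in rules \cite{hw23,fy26,glpr26}, which is why weaker conditions have been proposed \cite{bc25,lpr26}. Battiston and Cappello \cite{bc26} show that the main limit theorems for c.i.d.\ sequences extend, one by one, to $\xi$-a.c.i.d.\ sequences when $\xi_n$ decays fast enough. This raises a structural question. Can such a sequence do anything that a c.i.d.\ sequence cannot, and can its predictive rule lead to inferences that no martingale rule gives? For the opening example of \cite{bc26}, the answer is negative in a strong sense.

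\begin{example}[Sample mean and variance]\label{ex:gauss}
Following \cite{glpr26,bc26}, let $E=\mathbb{R}^p$ and $P_n=\N(\bar X_n,\Sigma_n)$, where $\bar X_n$ is the sample mean and $\Sigma_n=n^{-1}\sum_{i\le n}(X_i-\bar X_n)(X_i-\bar X_n)^T$. To avoid singular matrices, we use this formula for $n>p$ and set $P_n=\N(0,I_p)$ for $n\le p$. The sequence is not c.i.d., and it is $\xi$-a.c.i.d.\ with $\xi_n=O(n^{-2})$ \cite{bc26}.

We prove that there are a c.i.d.\ sequence $Y$ and an event $A$ of positive probability with $\cL(X)=\cL(Y\mid A)$. Moreover, suppose that both predictive rules are given $n$ i.i.d.\ observations from \emph{any} density with finite second moment. Then their conditional laws for the whole future differ in total variation by $O_p(n^{-1+\delta})$, for every $\delta>0$.
\end{example}

The goal of this paper is to find out when such a representation holds, and at what cost. Firstly, for an arbitrary sequence, Theorem~\ref{thm:majorant} computes the least constant $C_N$ such that $\cL(X_1,\dots,X_N)\le C_N\,\cL(Y_1,\dots,Y_N)$ for some c.i.d.\ sequence $Y$. The representation holds if and only if $C_N$ stays bounded, and $\log C_N$ is the minimax regret of c.i.d.\ rules against $(P_n)_{n\ge0}$.

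Secondly, for deterministic $\xi$ and infinite $E$, Theorem~\ref{thm:constant} shows that the maximum of $C_N$ over $\xi$-a.c.i.d.\ sequences is exactly $c_N=c_N(\xi)$, where
\begin{equation}\label{eq:c}
c_0=c_1=1,\qquad c_{n+2}=c_{n+1}+\xi_n\,(c_0+\dots+c_n).
\end{equation}
The resulting threshold is $\sum_n n\xi_n<\infty$ (Theorem~\ref{thm:rep}). Under this condition, every almost sure property of c.i.d.\ sequences holds for all $\xi$-a.c.i.d.\ sequences. Without it, we exhibit one that fails.

Thirdly, several standard examples lie at the critical rate $\xi_n\asymp n^{-2}$. We reach them by showing that a multiplicative error in the martingale identity only has to be summable. Theorem~\ref{thm:merge} compares the two posteriors when the parameters are deterministic and there are no ties, and Theorem~\ref{thm:random} treats random parameters. Finally, Theorems~\ref{thm:indep} and~\ref{thm:finite} characterize absolute continuity with respect to a c.i.d.\ law for independent sequences and for nondegenerate finite-valued sequences.

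Earlier work on relaxations of the c.i.d.\ property establishes convergence of predictive distributions, asymptotic exchangeability and limit theorems \cite{bc25,bc26,lpr26}. As stressed in \cite{dlpr26}, asymptotic exchangeability says little about the law of the whole sequence. Cho and Lee \cite{cl26} reweight a forecaster so that a chosen finite-dimensional functional becomes a martingale, which need not produce a c.i.d.\ sequence. We are not aware of earlier results on majorizing a law by c.i.d.\ laws.

Several classical ideas enter the proofs. Reading the mass of a majorant as a minimax regret goes back to Shtarkov \cite{sht87}, and our recursion is a measure-valued analogue of the Snell envelope \cite{snell52}. Turning a supermartingale into a martingale by killing is in the spirit of F\"ollmer \cite{fol72}, and we use the martingale part of a quasi-martingale as in Rao \cite{rao69}. The Hellinger arguments follow \cite{kak48,kls77}.

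The paper is organized as follows. Section~\ref{sec:def} contains definitions and examples. Section~\ref{sec:majorant} computes the least c.i.d.\ majorant. Section~\ref{sec:rep} proves the representation theorem and applies it to the examples. Section~\ref{sec:nec} gives the two characterizations. Standard results and one technical proof are collected in the Appendix.

\medskip
\noindent\textbf{Notation}: We write $X_{1:n}=(X_1,\dots,X_n)$ and $\E_n=\E(\cdot\mid\cG_n)$, with $\cG_0$ trivial. The law of $X$ is $\bP$ and that of $X_{1:n}$ is $p_n$, where $p_0$ is the unit mass on the one-point space $E^0$. For a finite measure $\bQ$ on $E^\infty$, $q_n$ is its marginal on $E^n$. The total mass of a measure $\mu$ is $|\mu|$, the least measure above $\mu$ and $\nu$ is $\mu\vee\nu$, and $\mu^+$ is the positive part of a signed measure. The product of a measure and a kernel is $\mu\otimes\nu$. We set $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $H^2(\mu,\nu)=\int(\sqrt{\di\mu}-\sqrt{\di\nu})^2$. A $\cG_n$-measurable random measure is identified with a kernel from $E^n$ to $E$. Since $E$ is Polish, positive parts and densities of kernels can be chosen measurable, and an inequality between random measures that holds a.s.\ for each set holds a.s.\ for all sets at once.

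\section{$(\beta,\xi)$-a.c.i.d.\ Random Variables}\label{sec:def}

The almost supermartingales of Robbins and Siegmund \cite{rs71} allow both a multiplicative and an additive error, while \cite{bc25,bc26} use only the additive one. The two errors have very different costs, so we keep both.

\begin{definition}[$(\beta,\xi)$-a.c.i.d.]\label{def:acid}
Let $\beta_n\in[0,\infty)$ and $\xi_n\in[0,1]$ be $\cG_n$-measurable. The sequence $X$ is \emph{$(\beta,\xi)$-a.c.i.d.} if, for all $n\ge0$ and $A\in\cE$,
\[
\E_n(P_{n+1}(A))\le(1+\beta_n)P_n(A)+\xi_n\qquad\text{a.s.}
\]
It is $\xi$-a.c.i.d.\ if this holds with $\beta\equiv0$.
\end{definition}

An equivalent formulation is
\begin{equation}\label{eq:psi}
|\psi_n|\le\xi_n\quad\text{a.s.},\qquad\text{where }\psi_n:=\big(\E_nP_{n+1}-(1+\beta_n)P_n\big)^+ .
\end{equation}

\begin{definition}
The sequence $X$ is \emph{conditioned c.i.d.} if some probability space carries a c.i.d.\ sequence $Y$ and an event $A$ with $\PP(A)>0$ and $\cL(Y\mid A)=\bP$. It is \emph{c.i.d.-dominated} if $\bP\ll\bQ$ for some c.i.d.\ law $\bQ$.
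\end{definition}

The first property implies the second, and the second is a transfer principle. If $\bP\ll\bQ$, then functionals of the sequence that converge almost surely, in probability or stably under $\bQ$ do so under $\bP$, with the same limit. Moreover, the two conditional laws given $X_{1:n}$ merge in total variation $\bP$-a.s.\ \cite{bd62}.

Besides Example~\ref{ex:gauss}, we follow the two other running examples of \cite{bc26}.

\begin{example}[Exchangeable r.v.s with noise]\label{ex:noise}
Let $\theta\sim\N(0,\sigma_\theta^2)$ and, given $\theta$, let the $X_n\sim\N(\theta,\sigma_r^2+\sigma_n^2)$ be independent. The variances are deterministic and $\sigma_r^2>0$. If $m_n$ and $u_n$ denote the posterior mean and variance of $\theta$, then
\[
P_n=\N(m_n,s_n^2),\qquad \E_nP_{n+1}=\N(m_n,s_n^2+d_n),
\]
where $s_n^2=u_n+\sigma_r^2+\sigma_{n+1}^2$ and $d_n=\sigma_{n+2}^2-\sigma_{n+1}^2$. The sequence is $\xi$-a.c.i.d.\ with summable $\xi$ whenever $\sum_n|d_n|<\infty$ \cite{bc26}.
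\end{example}

\begin{example}[Kernel P\'olya sequence]\label{ex:kernel}
Let $X_0=0$, $h_i=e^{-i}$ and $P_n=(n+1)^{-1}\sum_{i=0}^n\N(X_i,h_i^2)$. This sequence is $\xi$-a.c.i.d.\ with $\xi_n$ of order $n^{-2}$ \cite{bc25,bc26}.
\end{example}

\section{The least c.i.d.\ majorant}\label{sec:majorant}

For a finite measure $\mu$ on $E^{n+1}$, let $\pi'\mu$ be its image under deletion of the last coordinate. For $n\ge1$, let $\pi''\mu$ be its image under deletion of the $n$-th coordinate, and define
\[
S\mu:=\pi'\mu\vee\pi''\mu .
\]
The operator $S$ is monotone and lowers the dimension by one. We call a finite measure $\bQ$ on $E^\infty$ c.i.d.\ if $\pi'q_{n+1}=\pi''q_{n+1}$ for all $n\ge1$. For a probability measure, this says that $(Y_{1:n-1},Y_n)$ and $(Y_{1:n-1},Y_{n+1})$ have the same law, which is the usual definition. The constraints are linear, so countable mixtures of c.i.d.\ laws are c.i.d. Let
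\[
C_N:=\inf\{|\bQ|:\bQ\text{ c.i.d.},\ q_N\ge p_N\},\qquad
C_\infty:=\inf\{|\bQ|:\bQ\text{ c.i.d.},\ \bQ\ge\bP\},
\]
with $\inf\emptyset=\infty$.

These constants have two interpretations. If $\cL(Y\mid A)=\bP$, then $\cL(Y)/\PP(A)\ge\bP$. Conversely, if $\bQ\ge\bP$, then $\bQ/|\bQ|$ is a mixture that gives weight $1/|\bQ|$ to $\bP$. Hence $X$ is conditioned c.i.d.\ if and only if $C_\infty<\infty$, and $1/C_\infty$ is the supremum of the possible values of $\PP(A)$. Also,
\[
\log C_N=\inf_{\bQ\text{ c.i.d.\ law},\ p_N\ll q_N}\ \operatorname*{ess\,sup}\ \log\frac{\di p_N}{\di q_N}.
\]
This is the worst-case excess logarithmic loss, over $N$ observations, of the best c.i.d.\ rule relative to $(P_n)_{n\ge0}$.

The first lemma shows that any supersolution of the c.i.d.\ equations can be completed to a solution without increasing its initial mass.

\begin{lemma}\label{lem:complete}
Let $\mu_n$ be finite measures on $E^n$ with $\mu_n\ge S\mu_{n+1}$ for all $n\ge1$. Then there is a c.i.d.\ measure $\bQ$ with $|\bQ|=|\mu_1|$ such that, for all $n\ge1$ and measurable $B\subset E^n$,
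\begin{equation}\label{eq:complete}
q_n\ge\mu_n,\qquad q_{n+1}\{x:\ x_{1:n}\in B,\ x_n\ne x_{n+1}\}\le\mu_n(B).
\end{equation}
\end{lemma}

\begin{proof}
The measures $\alpha_n'=\mu_n-\pi'\mu_{n+1}$ and $\alpha_n''=\mu_n-\pi''\mu_{n+1}$ are nonnegative. Since $\pi'\pi'=\pi'\pi''$, they have the same marginal $\eta_n$ on $E^{n-1}$. Disintegrate them as $\eta_n\otimes k_n'$ and $\eta_n\otimes k_n''$, with probability kernels $k_n',k_n''$, and set
\[
\gamma_n(\di x,\di y,\di z)=\eta_n(\di x)\,k_n'(x,\di y)\,k_n''(x,\di z).
\]
Then $\pi'\gamma_n=\alpha_n'$ and $\pi''\gamma_n=\alpha_n''$, so that
\begin{equation}\label{eq:balance}
\pi'(\mu_{n+1}+\gamma_n)=\mu_n=\pi''(\mu_{n+1}+\gamma_n).
\end{equation}
Let $\Gamma_n$ be the image of $\gamma_n$ on $E^\infty$ under $(x,y,z)\mapsto(x,y,z,z,z,\dots)$.

Write $[\,\cdot\,]_n$ for the marginal on the first $n$ coordinates. The measures $[\mu_m]_n$ decrease in $m\ge n$. Their setwise limits form a consistent family, so they are the marginals of a finite measure $\bM$ on $E^\infty$. Define
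\begin{equation}\label{eq:Q}
\bQ=\bM+\sum_{k\ge1}\Gamma_k .
\end{equation}
For $k\ge n$ we have $[\Gamma_k]_n=[\alpha'_k]_n=[\mu_k]_n-[\mu_{k+1}]_n$. Summing over $k\geq n$ gives
\[
q_n=\mu_n+\sum_{k<n}[\Gamma_k]_n .
\]
In particular $q_n\ge\mu_n$ and $q_1=\mu_1$. Moreover, $q_{n+1}=\mu_{n+1}+\gamma_n+\sum_{k<n}[\Gamma_k]_{n+1}$. The last sum is carried by $\{x_n=x_{n+1}\}$, so it has the same image under $\pi'$ and $\pi''$. Together with \eqref{eq:balance}, this shows that $\bQ$ is c.i.d.\ and proves the second inequality in \eqref{eq:complete}.
\end{proof}

\begin{theorem}\label{thm:majorant}
For every sequence $X$ on a Polish space and every $N\ge1$,
\[
C_N=|S^{N-1}p_N|\qquad\text{and}\qquad C_N\uparrow C_\infty .
\]
Each infimum is attained when it is finite. In particular, $X$ is conditioned c.i.d.\ if and only if $\sup_N|S^{N-1}p_N|<\infty$.
\end{theorem}

\begin{proof}
Put $\mu_n^N=S^{N-n}p_N$ for $n\le N$, and $\mu_n^N=0$ for $n>N$. If $\bQ$ is c.i.d., then $q_n=Sq_{n+1}$. Thus $q_N\ge p_N$ forces $q_1\ge\mu_1^N$. Conversely, Lemma~\ref{lem:complete} applied to $(\mu_n^N)_{n\ge1}$ gives a c.i.d.\ measure of mass $|\mu_1^N|$ with $q_N\ge p_N$.

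Since $Sp_{N+1}\ge p_N$, the measures $\mu_n^N$ increase with $N$. Clearly $C_\infty\ge C:=\lim_NC_N$. Suppose that $C<\infty$. As $|\mu_n^N|\le|\mu_1^N|\le C$, the setwise limits
\begin{equation}\label{eq:mu}
\mu_n:=\lim_{N\to\infty}S^{N-n}p_N
\end{equation}
are finite measures. They satisfy $\mu_n\ge p_n$, $\mu_n\ge\pi'\mu_{n+1}$ and $\mu_n\ge\pi''\mu_{n+1}$. Lemma~\ref{lem:complete} gives a c.i.d.\ measure $\bQ$ of mass $C$ with $q_n\ge p_n$ for all $n$. Therefore $\bQ\ge\bP$.
\end{proof}

To solve the recursion in the a.c.i.d.\ case, we need the backward version of \eqref{eq:c}. Given $N\geq1$ and deterministic $\xi_n\in[0,1]$, set $v_N=v_{N-1}=1$ and
\begin{equation}\label{eq:v}
v_k-v_{k+1}=v_{k+1}-v_{k+2}+\xi_kv_{k+2},\qquad k=N-2,\dots,0.
\end{equation}
The sequence $(v_k)$ is nonincreasing.

\begin{lemma}\label{lem:c}
We have $v_0=c_N$, and
\begin{equation}\label{eq:cbounds}
1+\sum_{n=0}^{N-2}(n+1)\xi_n\le c_N\le\prod_{n=0}^{N-2}\big(1+(n+1)\xi_n\big).
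\end{equation}
If $\xi$ is nonincreasing, then also $c_N\le\prod_{n=0}^{N-2}(1+\sqrt{\xi_n})$.
\end{lemma}

\begin{proof}
Let $b_n=c_0+\dots+c_n$ and $J_n=c_{n+1}v_{n+1}+b_n(v_n-v_{n+1})$. By \eqref{eq:v} and \eqref{eq:c},
\[
J_{n+1}-J_n=v_{n+2}(c_{n+2}-c_{n+1}-\xi_nb_n)=0.
\]
Hence $v_0=J_0=J_{N-1}=c_N$. The bounds \eqref{eq:cbounds} follow from $n+1\le b_n\le(n+1)c_{n+1}$. Finally, $r_k=v_k/v_{k+1}-1$ satisfies $r_{N-1}=0$ and $r_k=(r_{k+1}+\xi_k)/(1+r_{k+1})$. The right-hand side is nondecreasing in $r_{k+1}$ and has the fixed point $\sqrt{\xi_k}$. For nonincreasing $\xi$, backward induction gives $r_k\le\sqrt{\xi_k}$.
\end{proof}

\begin{theorem}\label{thm:constant}
Let $\beta$ and $\xi$ be deterministic.
\begin{enumerate}
\item[(i)] If $X$ is $(\beta,\xi)$-a.c.i.d., then $C_N\le c_N(\xi)\prod_{n=0}^{N-2}(1+\beta_n)$ for all $N\ge1$.
\item[(ii)] If $E$ is infinite, there is a $\xi$-a.c.i.d.\ sequence of independent r.v.s with $C_N=c_N(\xi)$ for all $N\ge1$.
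\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g_k=\prod_{j=k}^{N-2}(1+\beta_j)$, and recall $\psi_k$ from \eqref{eq:psi}. Define $\cG_k$-measurable random measures by $\Phi_{N-1}=0$ and
\[
\Phi_k=g_{k+1}v_{k+2}\,\psi_k+\E_k\Phi_{k+1}\quad(k\le N-2),\qquad
\nu_k=g_kv_{k+1}P_k+\Phi_k\quad(k\le N-1).
\]
Backward induction with \eqref{eq:v} gives $|\Phi_k|\le g_k(v_k-v_{k+1})$, and so $|\nu_k|\le g_kv_k$. For $k\le N-2$, it follows that
\[
\pi'(p_{k+1}\otimes\nu_{k+1})\le g_{k+1}v_{k+1}\,p_k\otimes P_k\le p_k\otimes\nu_k .
\]
On the other hand, $\pi''(p_{k+1}\otimes\nu_{k+1})=p_k\otimes\E_k\nu_{k+1}$, and
\[
\E_k\nu_{k+1}\le g_{k+1}v_{k+2}\big((1+\beta_k)P_k+\psi_k\big)+\E_k\Phi_{k+1}
=g_kv_{k+2}P_k+\Phi_k\le\nu_k .
\]
Thus $S(p_{k+1}\otimes\nu_{k+1})\le p_k\otimes\nu_k$. Since $p_{N-1}\otimes\nu_{N-1}=p_N$, we obtain $S^{N-k-1}p_N\le p_k\otimes\nu_k$. In particular,
\begin{equation}\label{eq:local}
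\pi'S^{N-k-1}p_N\le g_kv_k\,p_k,\qquad 0\le k\le N-1.
\end{equation}
The case $k=0$ proves (i), by Theorem~\ref{thm:majorant} and Lemma~\ref{lem:c}.

(ii) Identify a countable subset of $E$ with $\{0,1,2,\dots\}$. Let the $X_{n+1}\sim P_n$ be independent, where
\begin{equation}\label{eq:extremal}
P_0=\delta_0,\qquad P_{n+1}=(1-\xi_n)P_n+\xi_n\delta_{n+1}.
\end{equation}
This sequence is $\xi$-a.c.i.d. By independence, $S^{N-k-1}p_N=p_k\otimes\nu_k$ for the deterministic measures given by $\nu_{N-1}=P_{N-1}$ and $\nu_k=(|\nu_{k+1}|P_k)\vee\nu_{k+1}$. We claim that
\[
\nu_k=v_{k+1}P_k+\sum_{j=k}^{N-2}\xi_jv_{j+2}\,\delta_{j+1}.
\]
By \eqref{eq:v}, this measure has mass $v_k$. The claim is true for $k=N-1$. If it holds for $k+1$, then $|\nu_{k+1}|=v_{k+1}$ and
\[
\nu_{k+1}=(1-\xi_k)v_{k+2}P_k+\sum_{j=k}^{N-2}\xi_jv_{j+2}\,\delta_{j+1}.
\]
As $P_k$ is carried by $\{0,\dots,k\}$ and $v_{k+2}\le v_{k+1}$, the claim follows for $k$. Therefore $C_N=v_0=c_N$.
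\end{proof}

For instance, a constant defect $\xi$ gives $c_N=\frac12\big[(1+\sqrt\xi)^N+(1-\sqrt\xi)^N\big]$, and $\xi_n=2/(n^2+n+2)$ gives $c_N=N$. No density or dimension enters these constants. By Lemma~\ref{lem:c}, they also control rules whose defects are far from summable.

\begin{corollary}\label{cor:regret}
If the predictive distribution changes only at $K$ deterministic times, in an arbitrary data-dependent way, then $\log C_N\le K\log N$. If $\TV(P_{n+1},P_n)\le1/(n+1)$ a.s.\ for all $n$, then $\log C_N\le2\sqrt N$.
\end{corollary}

Thus any estimator that is refitted at dyadic times is matched, up to a given horizon $N$, by a c.i.d.\ rule with regret $O(\log^2N)$. The second bound covers equally weighted recursive kernel estimators, for all kernels and bandwidths. There is no analogue for exchangeable rules. The word consisting of $m$ zeros followed by $m$ ones has a single defect and $C_{2m}\le m+1$, while every exchangeable majorant has mass at least $\binom{2m}{m}$.

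\section{The representation theorem}\label{sec:rep}

Throughout this section, we write
\[
\varepsilon_n:=\sum_{k\ge n}\big(\beta_k+(k+1)\xi_k\big).
\]

\begin{theorem}\label{thm:rep}
Let $\beta$ and $\xi$ be deterministic.
\begin{enumerate}
\item[(i)] If $X$ is $(\beta,\xi)$-a.c.i.d.\ and $\varepsilon_0<\infty$, there are a c.i.d.\ sequence $Y$ and an event $A$ such that
\[
\cL(X)=\cL(Y\mid A),\qquad \PP(A)\ge e^{-\varepsilon_0},
\]
and $Y$ is eventually constant a.s.\ outside $A$.
\item[(ii)] If $\sum_nn\xi_n=\infty$ and $E$ is infinite, there are a $\xi$-a.c.i.d.\ sequence and a measurable set $D\subset E^\infty$ such that $\bP(D)=1$, while $\bQ(D)=0$ for every c.i.d.\ law $\bQ$.
\end{enumerate}
In particular, for infinite $E$, all $\xi$-a.c.i.d.\ sequences are conditioned c.i.d.\ if and only if $\sum_nn\xi_n<\infty$.
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:c}, applied to $(\xi_k,\xi_{k+1},\dots)$, gives $g_kv_k\le e^{\varepsilon_k}$ for every $N>k$. Hence $C_\infty\le e^{\varepsilon_0}$. Letting $N\to\infty$ in \eqref{eq:local}, the measures \eqref{eq:mu} satisfy
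\begin{equation}\label{eq:local2}
\pi'\mu_{k+1}\le e^{\varepsilon_k}p_k,\qquad k\ge0.
\end{equation}
Let $\bQ\ge\bP$ be the corresponding measure \eqref{eq:Q}. We have $\bM\ge\bP$ and $|\bM|=\lim_k|\mu_k|\le1$, so $\bM=\bP$. Consequently $\bQ-\bP=\sum_k\Gamma_k$ is carried by eventually constant sequences. Take an event $A$ of probability $1/|\bQ|$, and draw $Y$ from $\bP$ on $A$ and from the normalization of $\bQ-\bP$ outside $A$.

(ii) We may decrease $\xi$ so that $\xi_n\le1/2$ and $\sum_n\xi_n<\infty$, keeping $\sum_nn\xi_n=\infty$. Indeed, if $\xi$ is summable, it suffices to halve it. Otherwise, choose disjoint finite blocks $I_j\subset[2^j,\infty)$, $j\ge1$, on each of which $\xi$ has sum at least one. Rescale $\xi$ to have sum $2^{-j}$ on $I_j$, and set it to zero elsewhere.

Let $X$ be the sequence \eqref{eq:extremal}. Put $A_n=\{n+1,n+2,\dots\}$, let $\varphi_j(x)=\limsup_nn^{-1}\sum_{i\le n}\I(x_i=j)$, and define
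\[
D=\Big\{x:\ x_{n+1}\notin A_n\text{ for all }n\ge0,\quad\sum_{j\ge1}j\varphi_j(x)=\infty\Big\}.
\]
By the strong law for independent indicators, $\varphi_{j+1}(X)=\lim_nP_n(\{j+1\})\ge\xi_j\prod_k(1-\xi_k)$ a.s. The product is positive and $P_n(A_n)=0$, so $\bP(D)=1$.

Now let $Y$ be c.i.d., with predictive distributions $Q_n$. Its empirical frequencies converge a.s., and therefore $\E(\varphi_j(Y)\mid Y_{1:n})=Q_n(\{j\})$. For $K>0$, let $\tau=\inf\{n:\sum_{k\le n}Q_k(A_k)>K\}$. Then
\[
\E\sum_{n<\tau}\sum_{j>n}\varphi_j(Y)=\E\sum_{n<\tau}Q_n(A_n)\le K .
\]
Since $K$ is arbitrary, $\sum_jj\varphi_j(Y)<\infty$ a.s.\ on $\{\sum_nQ_n(A_n)<\infty\}$. By the conditional Borel--Cantelli lemma, this event contains $\{Y_{n+1}\notin A_n\text{ for all }n\}$ up to a null set. Hence $\PP(Y\in D)=0$.
\end{proof}

The merging theorem of \cite{bd62} compares $X$ and $Y$ only along data generated by $\bP$. The law of real data is usually singular with respect to $\bP$, so a stronger statement is needed for inference. With $Y$ as constructed above, define for $p_n$-almost every $x\in E^n$
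\[
T_n(x):=\TV\big(\cL(X\mid X_{1:n}=x),\ \cL(Y\mid Y_{1:n}=x)\big).
\]
This bounds the distance between the two predictive distributions. It also bounds the distance between the two posteriors of any function of the whole sequence, such as the limit of the empirical measures. The next theorem controls $T_n$ by averaging over the last two observations only.

\begin{theorem}\label{thm:merge}
Under the assumptions of Theorem~\ref{thm:rep}(i), suppose that $\PP(X_n=X_{n+1})=0$ for all $n\geq1$. Then, for all $n\geq0$,
\begin{equation}\label{eq:merge}
\E_n\big(T_{n+2}(X_{1:n+2})\big)\le e^{\varepsilon_n}-1\qquad\text{a.s.}
\end{equation}
Moreover, let $Z$ be any sequence such that $\cL(Z_{n+1}\mid Z_{1:n})$ has a density $\ell_n$ with respect to $P_n(Z_{1:n},\cdot)$ for every $n$, and suppose that $(\ell_n(Z_{n+1}))_{n\ge0}$ is tight. Then $T_{n+2}(Z_{1:n+2})=O_p(\varepsilon_n)$.
\end{theorem}

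\begin{proof}
Let $\bQ\ge\bP$ be the unnormalized measure of the previous proof, and let $h=\di p_{n+2}/\di q_{n+2}\le1$. Disintegrating $\bQ\ge\bP$ gives
\[
\cL(Y\mid Y_{1:n+2}=x)\ge h(x)\,\cL(X\mid X_{1:n+2}=x),
\]
so $T_{n+2}\le1-h$. For measurable $B\subset E^n$, let $B'=\{x\in E^{n+2}:x_{1:n}\in B,\ x_{n+1}\ne x_{n+2}\}$. By assumption, $p_{n+2}(B')=p_n(B)$. Using \eqref{eq:complete} and \eqref{eq:local2},
\begin{align*}
\int_{B\times E^2}T_{n+2}\,\di p_{n+2}&\le\int_{B'}(1-h)\,\di q_{n+2}=q_{n+2}(B')-p_n(B)\\
&\le\mu_{n+1}(B\times E)-p_n(B)\le(e^{\varepsilon_n}-1)\,p_n(B).
\end{align*}
This is \eqref{eq:merge}. Since $\cL(Z_{1:n})\ll p_n$, the bound holds at almost every history $Z_{1:n}$. Changing measure in the last two coordinates gives, for every $L>0$,
\[
\E\Big(T_{n+2}(Z_{1:n+2})\,\I\big(\ell_n(Z_{n+1})\,\ell_{n+1}(Z_{n+2})\le L\big)\Big)\le L\,(e^{\varepsilon_n}-1).
\]
Markov's inequality and tightness complete the proof.
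\end{proof}

These are existence results. The rule of $Y$ involves expectations over future steps of $X$, and we make no claim that it is cheap to compute.

\subsection{Random parameters}

When the parameters are random, we replace the majorant by a coupling. We say that a sequence is \emph{c.i.d.\ from time $N$} if its predictive distributions satisfy the martingale identity for all $n\ge N$.

\begin{lemma}\label{lem:couple}
\begin{enumerate}
\item[(a)] Let $X$ be adapted to a filtration $\cH$ with $\PP(X_{n+1}\in\cdot\mid\cH_n)=P_n$, and let $(M_n)_{n\ge N}$ be an $\cH$-martingale of probability measures. On an extension of the probability space there is a sequence $Y$, c.i.d.\ from time $N$, such that $Y_{1:N}=X_{1:N}$ and $\PP(Y_{n+1}\ne X_{n+1}\mid\cH_n)=\TV(P_n,M_n)$ for $n\ge N$.
\item[(b)] Let $G\subset E^\infty$ be measurable. Suppose that, for each $\delta>0$, $X$ can be coupled with a sequence $Y$, c.i.d.\ from some deterministic time, so that $\PP(X\in G,\ X\ne Y)\le\delta$. Then $\bP(\cdot\cap G)\ll\bQ$ for some c.i.d.\ law $\bQ$.
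\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(V_n)$ be i.i.d.\ uniform r.v.s independent of $\cH_\infty$. For $n\ge N$, use $V_{n+1}$ to set $Y_{n+1}=X_{n+1}$ with probability $\frac{\di(P_n\wedge M_n)}{\di P_n}(X_{n+1})$, and otherwise to draw $Y_{n+1}$ from the normalization of $(M_n-P_n)^+$. This is a maximal coupling. Given $\cH_n\vee\sigma(V_{1:n})$, the law of $Y_{n+1}$ is $M_n$. By the martingale property, so is the law of $Y_{n+2}$. Conditioning on $Y_{1:n}$ proves the claim.

(b) A sequence that is c.i.d.\ from time $N$ is $\xi$-a.c.i.d.\ with $\xi_n=\I(n<N)$. By Theorem~\ref{thm:rep}, the law of the sequence $Y$ associated with $\delta=1/j$ is absolutely continuous with respect to a c.i.d.\ law $\bQ^{(j)}$. Let $\bQ=\sum_{j\ge1}2^{-j}\bQ^{(j)}$. If $\bQ(B)=0$, then $\bP(B\cap G)\le1/j$ for all $j$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $X$ be $(\beta,\xi)$-a.c.i.d., with possibly random parameters.
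\begin{enumerate}
\item[(i)] There is a c.i.d.\ law $\bQ$ with $\TV(\bP,\bQ)\le\E(\varepsilon_0)$.
\item[(ii)] The restriction of $\bP$ to $\{\varepsilon_0<\infty\}$ is absolutely continuous with respect to a c.i.d.\ law. In particular, $X$ is c.i.d.-dominated if $\varepsilon_0<\infty$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $N\ge0$ and a stopping time $\tau\ge N$, possibly infinite, such that
\[
e:=\E\sum_{N\le n<\tau}\big(\beta_n+(n+1)\xi_n\big)<\infty .
\]
We construct a sequence $Y$, c.i.d.\ from time $N$, with
\begin{equation}\label{eq:couple}
\PP(X\ne Y,\ \tau=\infty)\le e .
\end{equation}
The signed measure $(1+\beta_n)P_n-\E_nP_{n+1}$ has total mass $\beta_n$ and negative part $\psi_n$. Its positive part is therefore $(\beta_n+|\psi_n|)\rho_n$ for some $\cG_n$-measurable probability measure $\rho_n$.

Let $(U_n)$ be i.i.d.\ uniform r.v.s independent of $X$, and let $\cH_n=\cG_n\vee\sigma(U_{1:n})$. Set $R_N=P_N$. Call a time $n\geq N$ active if $n<\tau$ and no killing has occurred at an earlier time. At an active time $n$, if $U_{n+1}<\beta_n/(1+\beta_n)$, kill the process and set $R_{n+1}=\rho_n$. Otherwise set $R_{n+1}=P_{n+1}$. At an inactive time, set $R_{n+1}=R_n$. At an active time we have $R_n=P_n$ and
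\[
\E(R_{n+1}\mid\cH_n)=\frac{\E_nP_{n+1}+\beta_n\rho_n}{1+\beta_n}=R_n+\frac{\psi_n-|\psi_n|\rho_n}{1+\beta_n}.
\]
Hence $\TV(\E(R_{n+1}\mid\cH_n),R_n)\le\xi_n\I(n<\tau)$ for every $n\ge N$. It follows that $M_n=\lim_m\E(R_m\mid\cH_n)$ exists a.s.\ in total variation. It is a martingale of probability measures, and
\[
\E\,\TV(R_n,M_n)\le\sum_{k\ge n}\E\big(\xi_k\I(k<\tau)\big).
\]
Let $Y$ be given by Lemma~\ref{lem:couple}(a). If $\tau=\infty$ and there is no killing, then $R_n=P_n$ for all $n\ge N$. Therefore
\begin{align*}
\PP(X\ne Y,\ \tau=\infty)&\le\PP(\text{killing})+\sum_{n\ge N}\PP(Y_{n+1}\ne X_{n+1},\ R_n=P_n)\\
&\le\E\sum_{N\le n<\tau}\beta_n+\sum_{n\ge N}\E\,\TV(R_n,M_n)\le e,
\end{align*}
which is \eqref{eq:couple}.

For (i), we may assume $\E(\varepsilon_0)<\infty$, and we take $N=0$ and $\tau=\infty$. For (ii), fix $\delta>0$ and choose $N$ with $\PP(\varepsilon_0<\infty,\ \varepsilon_N>\delta)\le\delta$. Let $\tau$ be the first $n\ge N$ with $\sum_{k=N}^n(\beta_k+(k+1)\xi_k)>\delta$. Then $e\le\delta$, so $\PP(X\ne Y,\ \varepsilon_0<\infty)\le2\delta$. Lemma~\ref{lem:couple}(b) applies.
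\end{proof}

\subsection{The critical rate}

The cheapest way of splitting the defect at time $n$ into its two parts costs
\[
\kappa_n:=\inf_{t\ge0}\Big\{t+(n+1)\,\big|\big(\E_nP_{n+1}-(1+t)P_n\big)^+\big|\Big\}.
\]
Choosing a nearly optimal rational $t$ shows that every sequence is $(\beta,\xi)$-a.c.i.d.\ with $\beta_n+(n+1)\xi_n\le\kappa_n+2^{-n}$. So $X$ is c.i.d.-dominated whenever $\sum_n\kappa_n<\infty$ a.s. At the rate $\xi_n\asymp n^{-2}$, the choice $t=0$ gives only $\kappa_n=O(1/n)$. For plug-in rules, any $L^q$ bound with $q>1$ does better.

\begin{assumption}\label{ass:par}
The set $\Theta\subset\mathbb{R}^d$ is open, and $(f_\theta)_{\theta\in\Theta}$ are positive probability densities with respect to a $\sigma$-finite measure $\lambda$, twice continuously differentiable in $\theta$. For some $q>1$, every point of $\Theta$ is the centre of a closed ball $U\subset\Theta$ with
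\[
\sup_{\theta,\theta'\in U}\int\big(\|\nabla f_{\theta'}\|+\|\nabla^2f_{\theta'}\|\big)^qf_\theta^{1-q}\,\di\lambda<\infty .
\]
\end{assumption}

\begin{proposition}\label{prop:par}
Under Assumption~A\ref{ass:par}, let $P_n$ have density $f_{\theta_n}$, where $\theta_n$ is $\cG_n$-measurable. Let $\Delta_n=\theta_{n+1}-\theta_n$ satisfy $\E_n\|\Delta_n\|^2<\infty$. For every $\theta^*\in\Theta$ there are $\delta>0$ and $L<\infty$ such that, on $\{\|\theta_n-\theta^*\|\le\delta\}$,
\begin{equation}\label{eq:par}
\kappa_n\le L(n+1)^{1/q}\big(\|\E_n\Delta_n\|+\E_n\|\Delta_n\|^2\big)+(n+1)\,\PP(\|\Delta_n\|>\delta\mid\cG_n).
\end{equation}
In particular, $X$ is c.i.d.-dominated if, a.s., $\theta_n$ converges in $\Theta$, $\|\E_n\Delta_n\|=O(n^{-2})$ and $\E_n\|\Delta_n\|^3=O(n^{-3})$.
\end{proposition}

The proof is in Appendix~\ref{app:par}. Under Assumption~A\ref{ass:par}, the proposition covers the parametric Bayesian bootstrap \cite{hw23,fy26} with step size $1/n$, provided that its iterates converge in $\Theta$ a.s.\ and its natural gradient has a locally bounded third absolute moment.

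\begin{example}[Sample mean and variance (Example~\ref{ex:gauss} continued)]
The Gaussian family satisfies Assumption~A\ref{ass:par} for every $q>1$. Indeed, the derivatives of its density are polynomials times the density, and $q\Sigma'^{-1}-(q-1)\Sigma^{-1}$ is uniformly positive definite when $\Sigma$ and $\Sigma'$ lie in a small ball. By affine invariance, for $n>p$ the mass of $(\E_nP_{n+1}-(1+t)P_n)^+$ is deterministic and can be computed at $(\bar X_n,\Sigma_n)=(0,I_p)$. At this point, with $a=1/(n+1)$ and $\zeta\sim\N(0,I_p)$,
\[
\Delta_n=\big(a\zeta,\ -aI_p+a(1-a)\zeta\zeta^T\big).
\]
This has mean $(0,-a^2I_p)$, and its $r$-th absolute moment is $O(n^{-r})$ for every $r$. By \eqref{eq:par}, $\kappa_n=O(n^{-2+\delta})$ for all $\delta>0$. Taking $\xi_n=1$ and $\beta_n=0$ for $n\le p$, we obtain deterministic parameters with $\varepsilon_n=O(n^{-1+\delta})$, so Theorems~\ref{thm:rep} and~\ref{thm:merge} apply. If $Z$ is i.i.d.\ with a Lebesgue density and finite second moment, its sample mean and covariance converge a.s., the latter to a nonsingular matrix. Hence $(\ell_n(Z_{n+1}))$ is tight. This proves the claims in Example~\ref{ex:gauss}.
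\end{example}

\begin{example}[Kernel P\'olya sequence (Example~\ref{ex:kernel} continued)]
Here it is simpler to use Lemma~\ref{lem:couple} directly. Let $G_k=\frac{k}{k+1}\delta_0+\frac1{k+1}\N(0,h_k^2)$. Then $\E_{k-1}P_k=P_{k-1}*G_k$, so $\E_nP_k=P_n*G_{n+1}*\dots*G_k$ for $k>n$. Convolution contracts total variation, and $\TV(\N(0,s^2),\N(0,s^2+h^2))\le h^2/(2s^2)$. Therefore
\[
\TV(\E_nP_k,\E_nP_{k-1})\le\TV(P_n*G_k,P_n)\le\frac{1}{(k+1)(n+1)}\sum_{i=0}^n\frac{h_k^2}{2h_i^2}\le\frac{e^{-2(k-n)}}{(n+1)^2}.
\]
The martingale $M_n=\lim_k\E_nP_k$ thus satisfies $\TV(P_n,M_n)\le(n+1)^{-2}$. This is summable, so Lemma~\ref{lem:couple} shows that $X$ is c.i.d.-dominated.
\end{example}

\section{Necessary and sufficient conditions for absolute continuity}\label{sec:nec}

Theorem~\ref{thm:majorant} characterizes conditioned c.i.d.\ sequences in general. We now characterize the weaker property of being c.i.d.-dominated in two settings.

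Given a c.i.d.\ law $\bQ$, let $Q_n$ be its predictive kernel, and let $W_n$ be the density of the absolutely continuous part of $q_n$ with respect to $p_n$. Both are evaluated at $X_{1:n}$. Then $W_n$ converges a.s.\ to the density $W_\infty$ of the absolutely continuous part of $\bQ$ with respect to $\bP$. Thus $\bP\perp\bQ$ if and only if $W_\infty=0$ a.s., and $\bP\ll\bQ$ if and only if $W_\infty>0$ a.s.

\begin{lemma}\label{lem:nec}
For every $A\in\cE$, the process $(W_nQ_n(A))_{n\ge0}$ is a supermartingale. Moreover,
\begin{equation}\label{eq:hell}
\E\sum_{n\ge0}\sqrt{W_n}\,H^2(P_n,Q_n)\le2 .
\end{equation}
In particular, $\sum_nH^2(P_n,Q_n)<\infty$ a.s.\ on $\{W_\infty>0\}$.
\end{lemma}

\begin{proof}
Let $w_n$ be the density of the absolutely continuous part of $Q_n$ with respect to $P_n$, so that $W_{n+1}=W_nw_n(X_{n+1})$. On $\{W_n>0\}$, the history $X_{1:n}$ a.s.\ avoids any given $q_n$-null set, so the martingale identity for $\bQ$ holds there. Hence
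\[
\E_n\big(W_{n+1}Q_{n+1}(A)\big)\le W_n\int Q_{n+1}\big((X_{1:n},y),A\big)\,Q_n(\di y)=W_nQ_n(A).
\]
Also $\E_n\sqrt{W_{n+1}}=\sqrt{W_n}\,\big(1-H^2(P_n,Q_n)/2\big)$. Taking expectations and summing gives \eqref{eq:hell}.
\end{proof}

For independent sequences, there is a dichotomy analogous to Kakutani's \cite{kak48}.

\begin{theorem}\label{thm:indep}
Let the $X_{n+1}\sim P_n$ be independent. If there are finite measures $\nu_0\ge\nu_1\ge\cdots$ on $E$ such that
\begin{equation}\label{eq:indep}
\inf_n|\nu_n|>0\qquad\text{and}\qquad\sum_nH^2\big(P_n,\nu_n/|\nu_n|\big)<\infty,
\end{equation}
then $X$ is c.i.d.-dominated. Otherwise, $\bP$ is singular with respect to every c.i.d.\ law.
\end{theorem}

\begin{proof}
Assume \eqref{eq:indep}, and put $R_n=\nu_n/|\nu_n|$. Then $R_{n+1}\le(1+\beta_n)R_n$, where $\beta_n=|\nu_n|/|\nu_{n+1}|-1$ is summable. The product law $\bP^{(N)}$ with factors $P_0,\dots,P_{N-1},R_N,R_{N+1},\dots$ is $(\beta,\xi)$-a.c.i.d.\ with $\xi_n=\I(n<N)$. By Theorem~\ref{thm:rep}, $\bP^{(N)}\ll\bQ^{(N)}$ for a c.i.d.\ law $\bQ^{(N)}$. Since
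\[
\TV(\bP,\bP^{(N)})^2\le\sum_{n\ge N}H^2(P_n,R_n)\to0,
\]
we obtain $\bP\ll\sum_{N\ge1}2^{-N}\bQ^{(N)}$.

Conversely, suppose that $\bP$ is not singular with respect to a c.i.d.\ law $\bQ$. Choose $K$ such that $c:=\E(W_\infty\I(\sup_kW_k\le K))>0$. Let $I_n=\I(\max_{k\le n}W_k\le K)$, and define
\[
\nu_n(A)=\E\big(I_nW_nQ_n(A)\big).
\]
Since $I_{n+1}\le I_n$, Lemma~\ref{lem:nec} gives $\nu_{n+1}\le\nu_n$. By bounded convergence, $|\nu_n|\downarrow c$. As $P_n$ is deterministic and $H^2(P_n,\cdot)$ is convex,
\[
H^2\big(P_n,\nu_n/|\nu_n|\big)\le\frac1c\,\E\big(I_nW_nH^2(P_n,Q_n)\big)\le\frac{\sqrt K}{c}\,\E\big(\sqrt{W_n}\,H^2(P_n,Q_n)\big).
\]
This is summable by \eqref{eq:hell}.
\end{proof}

The next result shows that, for nondegenerate sequences on a finite space, the summable drift condition of \cite{bc25,bc26} is also necessary, up to square-summable perturbations. Measures are viewed as vectors, with Euclidean norm $\|\cdot\|$.

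\begin{theorem}\label{thm:finite}
Let $E$ be finite, and suppose that $\liminf_n\min_{a\in E}P_n(\{a\})>0$ a.s. Then $X$ is c.i.d.-dominated if and only if there are $\cG_n$-measurable random probability measures $R_n$ such that, a.s.,
\begin{equation}\label{eq:finite}
\sum_n\|\E_nR_{n+1}-R_n\|<\infty\qquad\text{and}\qquad\sum_n\|P_n-R_n\|^2<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Regard $R_n$ as a function on $E^n$, and write $\Delta_n^a=R_{n+1}(X_{1:n},a)-R_n(X_{1:n})$. Its drifts when the next observation is drawn from $P_n$ and from $R_n$ are, respectively,
\[
D_n=\sum_aP_n(\{a\})\Delta_n^a,\qquad D_n'=\sum_aR_n(\{a\})\Delta_n^a .
\]
They satisfy
\begin{equation}\label{eq:drifts}
2\|D_n-D_n'\|\le\|P_n-R_n\|^2+\sum_a\|\Delta_n^a\|^2 .
\end{equation}

``Only if'' part: Let $\bP\ll\bQ$ with $\bQ$ c.i.d., and take $R_n=Q_n$, so that $D_n'=0$ a.s. Lemma~\ref{lem:nec} gives the second condition in \eqref{eq:finite}. In particular, $\liminf_n\min_aQ_n(\{a\})>0$ a.s. Under $\bQ$, the process $(Q_n)$ is a bounded martingale. Thus $\sum_n\sum_aQ_n(\{a\})\|\Delta_n^a\|^2$ is finite $\bQ$-a.s., and hence $\bP$-a.s. So the right-hand side of \eqref{eq:drifts} is a.s.\ summable, which gives the first condition.

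``If'' part: Mixing $R_n$ with the uniform distribution, with weight $2^{-n}$ on the latter, preserves \eqref{eq:finite}. We may therefore assume that $R_n$ is strictly positive at every history. Let $\bP'$ be the law with predictive distributions $R_n$. By \eqref{eq:finite} and the lower bound on $P_n$, we have $\sum_nH^2(P_n,R_n)<\infty$ a.s. The Kabanov--Liptser--Shiryaev theorem gives $\bP\ll\bP'$. Next,
\[
\E_n\big(1-\|R_{n+1}\|^2\big)\le1-\|R_n\|^2+2\|D_n\|-\sum_aP_n(\{a\})\|\Delta_n^a\|^2 .
\]
By the Robbins--Siegmund theorem and the lower bound on $P_n$, we get $\sum_n\sum_a\|\Delta_n^a\|^2<\infty$ a.s. By \eqref{eq:drifts}, $\sum_n\|D_n'\|<\infty$ $\bP$-a.s. Since $\liminf_n\min_aR_n(\{a\})>0$, the variables $\beta_n'=\|D_n'\|/\min_aR_n(\{a\})$ are $\bP$-a.s.\ summable. Under $\bP'$, the coordinate process is $(\beta',0)$-a.c.i.d. By Theorem~\ref{thm:random}(ii), the restriction of $\bP'$ to $\{\sum_n\beta_n'<\infty\}$ is absolutely continuous with respect to a c.i.d.\ law. This set carries $\bP$, and $\bP\ll\bP'$, so $X$ is c.i.d.-dominated.
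\end{proof}

On the real line, summable drift is not enough, even for Gaussian predictive distributions whose variances stay in a compact subset of $(0,\infty)$. We conclude by locating the transition in Example~\ref{ex:noise}.

\begin{example}[Exchangeable r.v.s with noise (Example~\ref{ex:noise} continued)]
If $d_n\le0$, the density of $\E_nP_{n+1}$ with respect to $P_n$ is at most $1+|d_n|/(2\sigma_r^2)$. If $d_n>0$, it is at most $\exp(3d_n\log(n+2)/\sigma_r^2)$ on the set $\{y:(y-m_n)^2\le6(s_n^2+d_n)\log(n+2)\}$. The complement of this set has $\E_nP_{n+1}$-mass at most $(n+2)^{-3}$. Since variances are nonnegative, $\sum_nd_n^+<\infty$ implies $\sum_n|d_n|<\infty$. By Theorem~\ref{thm:rep}, $X$ is conditioned c.i.d.\ whenever
\begin{equation}\label{eq:noise}
\sum_nd_n^+\log(n+2)<\infty .
\end{equation}
This includes every nonincreasing sequence $(\sigma_n^2)$, however slowly it converges.

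Now let $\sigma_r^2<1$ and $\sigma_r^2+\sigma_n^2=1-(\log n)^{-a}$ for large $n$, where $a>0$. The sequence is $\xi$-a.c.i.d.\ with summable $\xi$ for every $a$. We claim that \emph{it is conditioned c.i.d.\ if $a>1$, and singular with respect to every c.i.d.\ law if $a\le1$.} The first statement follows from \eqref{eq:noise}.

Let $a\le1$, and let $\bQ$ be a c.i.d.\ law. We have $u_n=O(1/n)$ and $m_n\to\theta$ a.s., so $P_n\to\tilde F=\N(\theta,1)$ in total variation a.s. By Lemma~\ref{lem:nec}, $W_nQ_n(A)\to W_\infty\tilde F(A)$ a.s.\ for each $A$. The supermartingale property and Fatou's lemma then give $W_nQ_n\ge\E_n(W_\infty\tilde F)$ as measures.

Put $A_n=\{y:(y-m_n)^2\ge\log n\}$ and $t_n=\PP(\zeta^2\ge\log n)$, where $\zeta\sim\N(0,1)$. Among intervals of a given length, the one centred at $\theta$ has the largest $\tilde F$-mass, so $\tilde F(A_n)\ge t_n$. Therefore, a.s.\ on $\{W_\infty>0\}$,
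\[
Q_n(A_n)\ge t_n\,\E_n(W_\infty)/W_n=(1-o(1))\,t_n .
\]
On the other hand, $s_n^2\le1-1/(2\log n)$ for large $n$, and so
\[
P_n(A_n)\le\PP\big(\zeta^2\ge\log n+\tfrac12\big)\le e^{-1/4}t_n .
\]
Thus, on $\{W_\infty>0\}$, we eventually have $H^2(P_n,Q_n)\ge\big(\sqrt{Q_n(A_n)}-\sqrt{P_n(A_n)}\big)^2\ge c\,t_n$ for some $c>0$. Since $t_n=n^{-1/2+o(1)}$ is not summable, Lemma~\ref{lem:nec} forces $W_\infty=0$ a.s.
\end{example}

\appendix

\section{Auxiliary results}

We state the standard results used above. For items 2 to 4, see \cite[Chapter VII]{shi96}.

\begin{enumerate}
\item \emph{Strong law for c.i.d.\ sequences} \cite[Theorem 2.2]{bpr04}. If $Y$ is c.i.d.\ and $\E|f(Y_1)|<\infty$, then $n^{-1}\sum_{i\le n}f(Y_i)$ converges a.s.\ and in $L^1$.
\item \emph{Conditional Borel--Cantelli lemma.} If $\cH$ is a filtration and $B_n\in\cH_n$, then $\{\sum_n\I(B_n)<\infty\}=\{\sum_n\PP(B_{n+1}\mid\cH_n)<\infty\}$ a.s.
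\item \emph{Convergence of densities.} For laws $\bP,\bQ$ on $E^\infty$, the density of the absolutely continuous part of $q_n$ with respect to $p_n$ converges $\bP$-a.s.\ to that of $\bQ$ with respect to $\bP$. This is martingale convergence for the densities with respect to $(\bP+\bQ)/2$.
\item \emph{Kabanov--Liptser--Shiryaev theorem} \cite{kls77}. Let $\bP,\bP'$ be laws on $E^\infty$ with predictive distributions $P_n,P_n'$, and let $p_n\ll p_n'$ for all $n$. Then $\bP\ll\bP'$ if and only if $\sum_nH^2(P_n,P_n')<\infty$ $\bP$-a.s.
\item \emph{Robbins--Siegmund theorem} \cite{rs71}. Let $V_n,a_n,b_n$ be nonnegative and adapted, with $\E_nV_{n+1}\le V_n+a_n-b_n$. Then, a.s.\ on $\{\sum_na_n<\infty\}$, $V_n$ converges and $\sum_nb_n<\infty$.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:par}}\label{app:par}

Let $U$ be the ball centred at $\theta^*$ in Assumption~A\ref{ass:par}. Denote its radius by $2\delta$ and the supremum by $K^q$. We work on $\{\|\theta_n-\theta^*\|\le\delta\}$. Put $I=\I(\|\Delta_n\|\le\delta)$ and
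\[
g(y)=\E_n\big((f_{\theta_{n+1}}(y)-f_{\theta_n}(y))\,I\big)/f_{\theta_n}(y).
\]
When $I=1$, the segment from $\theta_n$ to $\theta_{n+1}$ lies in $U$, and
\[
f_{\theta_{n+1}}-f_{\theta_n}=\Delta_n^T\nabla f_{\theta_n}+\int_0^1(1-s)\,\Delta_n^T\nabla^2f_{\theta_n+s\Delta_n}\Delta_n\,\di s .
\]
By Minkowski's integral inequality and the bound $\|\Delta_n\|(1-I)\le\|\Delta_n\|^2/\delta$,
\[
\|g\|_{L^q(P_n)}\le K\big(\|\E_n(\Delta_nI)\|+\E_n\|\Delta_n\|^2\big)
\le K\big(\|\E_n\Delta_n\|+(1+\delta^{-1})\E_n\|\Delta_n\|^2\big)=:b .
\]
The density of $\E_nP_{n+1}$ is at most $(1+g)f_{\theta_n}+\E_n(f_{\theta_{n+1}}(1-I))$. Since $(g-t)^+\le|g|^qt^{1-q}$ for $t>0$,
\[
\big|\big(\E_nP_{n+1}-(1+t)P_n\big)^+\big|\le b^qt^{1-q}+\PP(\|\Delta_n\|>\delta\mid\cG_n).
\]
Take $t=(n+1)^{1/q}b$, or let $t\downarrow0$ if $b=0$. This gives
\[
\kappa_n\le2(n+1)^{1/q}b+(n+1)\,\PP(\|\Delta_n\|>\delta\mid\cG_n),
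\]
which is \eqref{eq:par}.

For the last statement, cover $\Theta$ by countably many of the open balls $\{\theta:\|\theta-\theta^*\|<\delta\}$. Almost surely, $\theta_n$ eventually stays in one of them. Jensen's and Markov's inequalities then give $\kappa_n=O(n^{1/q-2})$ a.s., which is summable. Theorem~\ref{thm:random}(ii) applies. \qed

\end{document}
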